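\documentclass[letterpaper]{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycor}{Corollary}
\newenvironment{myexample}{\medskip\noindent{\bf Running example:} \it}{\rm\medskip}
\newcommand{\myproof}{\noindent {\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}\medskip}
\newcommand{\RowColSym}{\mbox{\sc RowWiseLexLeader}}
\newcommand{\DLex}{\mbox{\sc DoubleLex}}
\newcommand{\csort}{\mathrm{sort}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Lex-Leaders under Row and Column Symmetry: Roughly Square-Root
Factorial Time and a Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
All row and column symmetry in a matrix model can be broken by accepting
only the lex-leader of each symmetry class, the matrix that is smallest
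when read row by row. Katsirelos, Narodytska and Walsh showed that this
constraint can be checked on an $n$ by $m$ matrix in $O(n!\,nm\log m)$
time. We compute the lex-leader, over any ordered domain, in
$2^n\sqrt{n!}\,n^{O(1)}m\log m$ time, at the cost of a similar amount of
space. A corresponding bound holds in the number of columns. We also prove
that, under the Exponential Time Hypothesis, a factorial term cannot be
avoided: for some $\delta>0$, the constraint cannot be checked in
$(n!)^\delta m^{O(1)}$ or in $(m!)^\delta n^{O(1)}$ time, even on 0/1
matrices. Our hard matrices are exponentially longer in one dimension than
in the other. For matrices that are close to square, we give a
$2^{n+m}(n+m)^{O(1)}$ time algorithm.
\end{abstract}

\section{Introduction}

Many constraint programs contain a matrix of decision variables whose rows
and columns can be permuted freely \cite{flener}. The lex-leader method
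\cite{crawford} removes all of this symmetry, but the resulting constraint
is NP-hard to check \cite{bessiere}. Katsirelos, Narodytska and Walsh
proved that it can be checked on an $n$ by $m$ matrix in $O(n!\,nm\log m)$
time, by sorting the columns once for every order of the rows (Theorem~1
in \cite{knw}). Their result underlies the complete symmetry breaking
method of \cite{yip}, and we know of no better worst-case dependence on
$n$. By comparison, a canonical representative that need not be the
lex-leader can be found in $2^{O(n)}m^{O(1)}$ time \cite{sw}. We ask here
how much of the factor $n!$ is needed for the lex-leader itself. We reduce
it to $(n!)^{1/2+o(1)}$, using more space but keeping the $m\log m$
dependence on the number of columns. We then prove that, under the
Exponential Time Hypothesis, no algorithm polynomial in $m$ reduces it to
$(n!)^{o(1)}$. Both results also hold with rows and columns exchanged.

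\section{Formal background}

A complete assignment to a matrix model is an $n$ by $m$ matrix $X$ with
entries from a totally ordered set. We assume that $n,m\geq2$, and that
comparing two entries or accessing a table takes constant time. Vectors
are compared lexicographically. Matrices of the same shape are compared by
concatenating their rows. The \emph{lex-leader} of $X$ is the least matrix
obtained by permuting the rows and the columns of $X$. The constraint
\RowColSym\ holds iff $X$ is its own lex-leader. As this order treats rows
and columns differently, results about one do not follow from results
about the other by transposition.

\begin{myexample}
Take a path with vertices $a,b,c,d$. Its incidence matrix, with a row for
each edge, is on the left. The other two matrices are symmetric to it.
$$
\begin{array}{cccc} a&b&c&d\\ \hline 1&1&0&0\\ 0&1&1&0\\ 0&0&1&1\end{array}
\qquad\qquad
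\begin{array}{cccc} d&c&a&b\\ \hline 0&0&1&1\\ 0&1&0&1\\ 1&1&0&0\end{array}
\qquad\qquad
\begin{array}{cccc} a&d&b&c\\ \hline 0&0&1&1\\ 0&1&0&1\\ 1&0&1&0\end{array}
$$
Both have sorted rows and sorted columns, so both satisfy the \DLex\
constraint of {\rm\cite{flener}}. Only the last is the lex-leader.
\end{myexample}

Exchanging two adjacent rows, or two adjacent columns, that are out of
order makes a matrix smaller. Hence sorting the rows gives the least row
permutation, and sorting the columns gives the least column permutation.
For a sequence $\gamma$ of distinct row indices, let $\csort(\gamma)$ be
the matrix formed by taking these rows of $X$ in this order and sorting
the columns. If $\gamma'$ is a prefix of $\gamma$, then $\csort(\gamma')$
consists of the first rows of $\csort(\gamma)$. The first $\ell$ rows of
the lex-leader therefore form the matrix
$$L_\ell=\min\{\csort(\gamma)\ : \ |\gamma|=\ell\}.$$
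We call $\gamma$ \emph{optimal} if $\csort(\gamma)=L_{|\gamma|}$. Every
prefix of an optimal sequence is optimal.

Given two different sets $F$ and $F'$ of vectors of the same length, $F$
\emph{precedes} $F'$ if the least vector in their symmetric difference
lies in $F$. When $|F|=|F'|$, this says that the matrix with sorted rows
$F$ is smaller than the matrix with sorted rows $F'$.

The \emph{Exponential Time Hypothesis} (ETH) states that, for some
$\varepsilon>0$, no deterministic algorithm solves 3-SAT on $N$ variables
in $O(2^{\varepsilon N})$ time. We use a standard consequence of the
sparsification lemma \cite{ipz} and the linear size reductions in
\cite{gjs}: under ETH, there is an $\varepsilon>0$ such that
3-colourability of graphs with $N$ vertices and degree at most 4 cannot be
decided in $O(2^{\varepsilon N})$ time. We write $[s]$ for
$\{1,\ldots,s\}$.

\section{Breaking row and column symmetry faster}

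Suppose we have ordered half of the rows. This splits the columns into
groups that agree on those rows. The order of the chosen rows determines
the order of the groups, but the groups themselves depend only on the
\emph{set} of chosen rows. There are thus few groups overall, and we can
afford to try every order of the other rows on each of them. The
difficulty is that one order must serve all the groups. We shall see that
the orders which remain tied always form cosets of a single subgroup, and
that this subgroup seldom changes.

\subsection{Sharing work between permutations}

A \emph{block} is a non-empty multiset of vectors. Its size is the number
of vectors, counted with multiplicity. We are given a \emph{pool} of
blocks whose vectors all have the same length. Let $\Gamma$ be the group
of all permutations of the first $t$ coordinates. It acts on vectors by
$(x^g)_i=x_{g(i)}$, and hence on blocks, with $(Q^g)^{g'}=Q^{gg'}$. To
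compare two blocks, we sort each one, append an end marker larger than
every vector, and compare the two lists lexicographically.

A \emph{term} is a pair $(u,Q)$ of a vector $u$, called the label, and a
block $Q$. All labels have the same length. Terms are compared by label
and then by block, and $(u,Q)^g=(u,Q^g)$. A \emph{candidate} $c$ is a
sequence of terms whose blocks are given by pointers into the pool. Its
size is the sum of the sizes of its blocks. We write $c^g$ for the result
of applying $g$ to every term, and compare such sequences
lexicographically.

\begin{mylemma}
\label{l:share}
Suppose vectors and labels have length at most $p$, and the pool has total
size $P$. We are given a subgroup $K$ of $\Gamma$ as a list, and $C$
candidates of size $w\geq2$, each candidate $c$ with an element
$\sigma_c\in\Gamma$. In time
$$\bigl(Cw+t!\,(P+w)\bigr)\,p^{O(1)}\log w$$
we can find the least $c^g$ over all candidates $c$ and all
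$g\in\sigma_cK$, all candidates that attain it, and one minimizing $g$ for
each of them.
\end{mylemma}
\myproof
Let $M_1,M_2,\ldots$ be the terms of the minimum, which we find one per
round. Let $K_j$ be the subgroup of $K$ that fixes each of
$M_1,\ldots,M_j$, so $K_0=K$. After round $j$, a candidate $c$ is
\emph{live} if $c^g$ begins with $M_1,\ldots,M_j$ for some
$g\in\sigma_cK$. We store one such element $g_c$, initially $\sigma_c$.
For $g\in K$, the sequence $c^{g_cg}$ begins with $M_1^g,\ldots,M_j^g$.
The set of all such elements is therefore the coset $g_cK_j$.

We keep a table which, for each pool block $Q$ and each $g\in\Gamma$,
gives an element $g'\in gK_j$ that minimizes $Q^{g'}$. To build it, we
partition $\Gamma$ into the left cosets of $K_j$, sort $Q^g$ for every $Q$
and $g$, and take the minimum over each coset. The cosets are disjoint, so
this takes $t!\,P\,p^{O(1)}\log w$ time. (Blocks larger than $w$ are never
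used and are ignored.)

If the blocks of $M_1,\ldots,M_j$ have total size $w$, we are done.
Otherwise every live candidate $c$ has a next term $(u,Q)$. In round
$j+1$, we replace $g_c$ by the table entry for $Q$ and $g_c$, and compute
$(u,Q^{g_c})$. This is the least next term available to $c$. The least of
these terms is $M_{j+1}$, and the candidates that produce it are exactly
those that stay live. Sorting $Q^{g_c}$ and comparing it with another
block takes $|Q|\,p^{O(1)}\log w$ time. Over all rounds and candidates,
this sums to $Cw\,p^{O(1)}\log w$.

We then find $K_{j+1}$ by testing each element of $K_j$ on $M_{j+1}$. Over
all rounds this takes $t!\,w\,p^{O(1)}\log w$ time. We rebuild the table
only if $K_{j+1}\neq K_j$. A proper subgroup has at most half the order,
so this happens at most $\log_2t!\leq p^2$ times.
\myqed

\subsection{Computing the lex-leader}

We can now prove our main result.

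\begin{mytheorem}
\label{t:upper}
The lex-leader of an $n$ by $m$ matrix can be computed, and hence
\RowColSym\ can be checked, deterministically within each of the time and
space bounds
$$2^{n}\sqrt{n!}\;n^{O(1)}\,m\log m
\qquad\mbox{and}\qquad
2^{m/2}\sqrt{m!}\;m^{O(1)}\,n\log n .$$
\end{mytheorem}
\myproof
For any $p\geq1$, we have
$p!=\binom{p}{\lfloor p/2\rfloor}\lfloor p/2\rfloor!\,\lceil p/2\rceil!
\leq p\,2^p(\lfloor p/2\rfloor!)^2$. Hence
\begin{equation}
\label{e:half}
\frac{p!}{\lceil p/2\rceil!}\ \leq\ \frac{p!}{\lfloor p/2\rfloor!}
\ \leq\ \sqrt{p\,2^p\,p!}\,.
\end{equation}

\emph{Few columns.}
We begin with the second bound. Let $k=\lceil m/2\rceil$ and $t=m-k$. For
each set $S$ of $k$ columns, group together the rows that agree on $S$.
Each group, restricted to the other $t$ columns in their original order,
is a block of the pool. For each order $\alpha$ of $S$, we form a
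candidate $c$ of size $n$. It has a term for each group, labelled by the
entries of that group on $S$ in the order $\alpha$, and its terms are
listed by increasing label. We take $K=\Gamma$ and $\sigma_c$ to be the
identity.

Pairs $(c,g)$ correspond to orders of the $m$ columns. If we sort the rows
under this order, we get the rows $ux$, where $(u,Q)$ runs through the
terms of $c^g$ and $x$ runs through $Q$ in sorted order. We claim that two
such matrices compare in the same way as their sequences of terms.
Consider the first terms that differ. The earlier terms give identical
rows. If the labels differ, or the sorted blocks differ at a position
present in both, the claim is immediate. Otherwise one sorted block is a
proper prefix of the other. The matrix with the shorter block continues
with a row that has a larger label. It is thus the larger matrix, in
agreement with the end marker.

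Lemma~\ref{l:share} therefore returns the lex-leader. Here $w=n\leq P$,
$C=m!/t!$ and $t!\,P=t!\binom mk n=n\,m!/k!$. Forming the pool and the
candidates needs one sort of the rows for each $S$ and each $\alpha$. The
bound follows from (\ref{e:half}).

\emph{Few rows.}
Let $k=\lceil n/2\rceil$. We compute $L_k,L_{k+1},\ldots,L_n$ in turn.
Write a sequence of $\ell\geq k$ rows as $\alpha\beta$ with $|\alpha|=k$.
Its \emph{key} is $(\alpha,R)$, where $R$ is the set of rows in $\beta$.
Along with $L_\ell$, we keep a list containing one optimal sequence of
length $\ell$ for each key that has one. For $\ell=k$, we try all
$n!/(n-k)!$ sequences.

To pass from $\ell$ to $\ell+1$, let $t=\ell-k$. Consider each triple
$(S,R,x)$, where $S$ and $R$ are disjoint sets of $k$ and $t$ rows, and
$x$ is a further row. Group together the columns that agree on $S$.
Restrict each group to the rows of $R$, in their original order, followed
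by $x$. This gives a block of vectors of length $t+1$, which we put in the
pool. The elements of $\Gamma$ correspond to the orders of $R$.

For each listed sequence $\alpha\beta$ and each row $x$ outside it, we
form a candidate $c$ of size $m$. Let $S$ and $R$ be the sets of rows in
$\alpha$ and $\beta$. The candidate consists of the blocks
$Q_1,\ldots,Q_r$ of $(S,R,x)$, labelled by their entries on $S$ in the
order $\alpha$, and listed by increasing label. We let $\sigma_c$
correspond to the order $\beta$. To define $K$, group the columns of
$L_\ell$ by their first $k$ entries, and delete those entries. This gives
blocks $N_1,\ldots,N_r$ from left to right. Let $K$ be the subgroup of
$\Gamma$ fixing every $N_j$. We find it by testing all $t!$ elements.

Since $\alpha$ is optimal, every candidate has the same labels and block
sizes, namely those given by $L_k$. Let $\bar Q_j$ be $Q_j$ with the last
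coordinate deleted, and let $g\in\Gamma$ correspond to an order $\beta'$
of $R$. Then $\alpha\beta'$ is optimal iff $\bar Q_j^{\,g}=N_j$ for all
$j$. As $\bar Q_j^{\,\sigma_c}=N_j$, this holds iff $g\in\sigma_cK$. The
pairs $(c,g)$ with $g\in\sigma_cK$ thus correspond exactly to the
sequences $\alpha\beta'x$ of length $\ell+1$ in which $\alpha\beta'$ is
optimal. These include all optimal sequences of length $\ell+1$.

For such a pair, $c^g$ lists the columns of $\csort(\alpha\beta'x)$ from
left to right. All these matrices have $L_\ell$ as their first $\ell$
rows. They differ only in the last row, so comparing them column by column
is the same as comparing them row by row. Lemma~\ref{l:share} therefore
returns $L_{\ell+1}$. It also returns an optimal sequence $\alpha\beta'x$
for each $(\alpha,R,x)$ that has one. Sorting these by key and removing
duplicates gives the next list.

In each of the fewer than $n$ steps, we have $w=m\leq P$ and
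$$C\leq n\,2^{n-k}\frac{n!}{(n-k)!},\qquad
t!\,P\leq t!\binom nk\binom{n-k}{t}nm\leq nm\,\frac{n!}{k!}.$$
Forming the pool and the candidates needs one sort of the columns for each
triple and each candidate. As $n-k\leq n/2$, the bound follows from
(\ref{e:half}).
\myqed

\begin{myexample}
Apply the method for few columns to our matrix. The set $S=\{a,d\}$ puts
the blocks $\{11\}$, $\{01\}$ and $\{10\}$ in the pool. Its two orders
share these blocks:
$$
\begin{array}{ll}
ad:\ \ & (00,\{11\}),\ (01,\{01\}),\ (10,\{10\})\\
da:\ \ & (00,\{11\}),\ (01,\{10\}),\ (10,\{01\})
\end{array}
$$
The least first term is $(00,\{11\})$. Swapping the last two columns fixes
it, so the table is kept. The least second term is $(01,\{01\})$, which
$da$ reaches by making the swap. The subgroup now becomes trivial, and the
table is rebuilt for the only time.
\end{myexample}

\section{A lower bound}

Since other canonical forms can be found in single exponential time
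\cite{sw}, we might hope to remove the factorial from
Theorem~\ref{t:upper} altogether. This would contradict ETH.

\begin{mytheorem}
\label{t:lower}
Assume ETH. There is a $\delta>0$ such that, for every constant $c$, no
deterministic algorithm checks \RowColSym\ on all $n$ by $m$ 0/1 matrices
in $O((n!)^\delta m^c)$ time, and none does so in $O((m!)^\delta n^c)$
time.
\end{mytheorem}

The proof takes up the rest of this section. We pack a 3-colouring of $N$
vertices into a grid with $O(N/\log N)$ cells. We encode the grid by an
order of $O(N/\log N)$ elements. Finally, we make these elements the rows,
or the columns, of a matrix.

\subsection{From colourings to grids}

A \emph{grid problem} of side $s$ consists of sets
$\mathcal R_1,\ldots,\mathcal R_s,\mathcal C_1,\ldots,\mathcal C_s
\subseteq\Zq^s$, where $q=4s+1$. A solution is an $s$ by $s$ array
$(a_{i,j})$ over $\Zq$ whose $i$th row is in $\mathcal R_i$ and whose
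$j$th column is in $\mathcal C_j$, for all $i$ and $j$. The next lemma
uses the familiar idea of storing logarithmically many colours in one
value \cite{lms,cygan}.

\begin{mylemma}
\label{l:grid}
Given a graph with $N$ vertices and degree at most 4, we can construct a
grid problem with $s^2=O(N/\log N)$, in $2^{O(s\log s)}$ time, which has a
solution iff the graph is 3-colourable.
\end{mylemma}
\myproof
Let $s\geq16$ be least such that $16N/s^2+3\leq\log_3(4s+1)$. For large
$N$, the value $\lceil10\sqrt{N/\log_3N}\,\rceil$ satisfies this, so
$s^2=O(N/\log N)$. Split the vertices into parts $U_1,\ldots,U_s$ of size
at most $\lceil N/s\rceil$. Each part touches at most
$\Delta=4\lceil N/s\rceil$ edges. We can therefore greedily label the
edges from $[2\Delta]$ so that edges touching a common part get different
labels. Split the labels into $s$ sets of size at most
$\lceil2\Delta/s\rceil$, and let $E_j$ be the edges whose label is in the
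$j$th set. Let $U_{i,j}$ be the vertices of $U_i$ that lie on an edge of
$E_j$. Then
$$|U_{i,j}|\leq2\lceil2\Delta/s\rceil\leq16N/s^2+16/s+2\leq\log_3q.$$
We can thus encode the maps $U_{i,j}\to[3]$ injectively by elements of
$\Zq$.

For each map $U_i\to[3]$, put in $\mathcal R_i$ the vector of codes of its
restrictions to $U_{i,1},\ldots,U_{i,s}$. For each map
$\bigcup_iU_{i,j}\to[3]$ that properly colours $E_j$, put in
$\mathcal C_j$ the vector of codes of its restrictions to
$U_{1,j},\ldots,U_{s,j}$. Each of these domains has $O(s\log s)$ vertices,
which gives the time bound. A proper colouring clearly gives a solution.
Conversely, the rows of a solution give a colouring of every part. As the
codes are injective, column $j$ shows that this colouring is proper on
$E_j$.
\myqed

\subsection{From grids to orders}

Consider a set $V$ partitioned into non-empty \emph{classes}
$W,\{c_1\},\ldots,\{c_h\},Y_1,\ldots,Y_s$, where $|W|=h+1$. An order of
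$V$ is \emph{admissible} if it has the form
$$w_1,\,c_1,\,w_2,\,c_2,\,\ldots,\,w_h,\,c_h,\,w_{h+1},\
Y_1,\,\ldots,\,Y_s,$$
with the elements of $W$, and those of each $Y_j$, in any order. For an
order $\pi$ and a family $\cH$ of subsets of $V$, let $\cH^\pi$ be the set
of their characteristic vectors, written in the order $\pi$. We say that
$\pi$ \emph{beats} $\pi'$ if $\cH^\pi$ precedes $\cH^{\pi'}$. An
\emph{order problem} consists of the partitioned set $V$, a family $\cH$
and an admissible order $\pi_0$. A solution is an admissible order that
beats $\pi_0$.

In the next reduction, the order of $Y_j$ stores column $j$ of the grid.
The order of $W$ guesses the rows and columns one at a time. The elements
$c_i$ make the lexicographic comparison test each guess in turn against
what is stored.

\begin{mylemma}
\label{l:order}
Given a grid problem of side $s$, we can construct an order problem with
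$|V|=O(s^2)$, in $2^{O(s^2)}$ time, which has a solution iff the grid
problem does.
\end{mylemma}
\myproof
\emph{Construction.}
Each $Y_j$ is a copy of $\Zq$, and $Y$ is their union. The set $W$
consists of two elements $d$ and $e$, and $3s$ further copies of $\Zq$
called registers. Thus $h=1+3sq$. For $S\subseteq W$, let
$S(j)\subseteq\Zq$ be the part of $S$ in register $j$, and let
$\Sigma_j(S)\in\Zq$ be its sum. Let $\pi_0$ be any admissible order with
$w_1=d$ and $w_{h+1}=e$.

We call the numbers in $[h]$ \emph{levels}. For $r\in[s]$, the level
$1+6sr$ is \emph{checkpoint} $r$. Every checkpoint is less than $h$. A
subset of $Y_j$ of size $b\geq1$ has \emph{type} $(j,b)$. Checkpoint $r$
\emph{demands} the types $(j,2r)$ for $j\in[s]$ and $(r,2b)$ for
$b\in[s]$. Other levels demand no types.

We attach a family $\cB(S)$ of subsets of $Y$ to each $S\subseteq W$ with
$1\leq|S|\leq h$. Call $S$ \emph{genuine} if $e\in S$, $d\notin S$ and, in
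the case that $|S|$ is checkpoint $r$, the following hold, where
$y_b=\Sigma_{s+b}(S)$ for $b\in[2s]$:
\begin{enumerate}
\item $|S(j)|=2r$ for every register $j$;
\item $(\Sigma_1(S),\ldots,\Sigma_s(S))\in\mathcal R_r$;
\item $y_1,\ldots,y_{2s}$ are distinct, and
$(y_1+\cdots+y_{2b})_{b\in[s]}\in\mathcal C_r$;
\item $S(r)=\{y_1,\ldots,y_{2r}\}$.
\end{enumerate}
If $S$ is genuine and $|S|$ is not a checkpoint, then
$\cB(S)=\{\emptyset\}$. If $S$ is genuine and $|S|$ is checkpoint $r$,
then $\cB(S)$ consists of $\emptyset$, the copy of $S(j)$ in $Y_j$ for
each $j\in[s]$, and the copy of $\{y_1,\ldots,y_{2b}\}$ in $Y_r$ for each
$b\in[s]$. By conditions 1, 3 and 4, it has exactly one set of each
demanded type.

Call $S$ a \emph{decoy} if it consists of the first $|S|$ elements of $W$
under $\pi_0$. A decoy contains $d$ and not $e$. For a decoy with $|S|<h$,
the family $\cB(S)$ consists of $\emptyset$ and, for each type $(j,b)$
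demanded at level $|S|$, the set of the last $b$ elements of $Y_j$ under
$\pi_0$. For the decoy of size $h$, it consists of all non-empty final
segments of each $Y_j$ under $\pi_0$, and does not contain $\emptyset$.
If $S$ is neither genuine nor a decoy, $\cB(S)$ has no members. Finally,
$$\cH=\bigl\{\,(W\setminus S)\cup\{c_1,\ldots,c_{|S|-1}\}\cup B\ :\
S\subseteq W,\ 1\leq|S|\leq h,\ B\in\cB(S)\,\bigr\}.$$
The size and time bounds are immediate.

\emph{Comparing orders.}
Take an admissible order $\pi$, and let $S_i=\{w_1,\ldots,w_i\}$. Consider
the member of $\cH$ given by $S$ and $B$, where $|S|=i$. If $S=S_i$, its
vector is
$$(01)^{i-1}\,00\,(10)^{h-i}\,1\ B^\pi,$$
where $B^\pi$ is the characteristic vector of $B$ on $Y$ under $\pi$.
These vectors increase with $i$, whatever the sets $B$. If $S\neq S_i$,
let $i'\leq i$ be least with $w_{i'}\notin S$. The vector then begins with
$(01)^{i'-1}1$, so it is larger than every vector of the displayed form,
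at every level. Put $T_i(\pi)=\{B^\pi:B\in\cB(S_i)\}$. It follows that, if
$i$ is the first level at which $T_i(\pi)\neq T_i(\pi')$, then $\pi$ beats
$\pi'$ iff $T_i(\pi)$ precedes $T_i(\pi')$.

We say that $\pi$ \emph{passes} a level $i<h$ if $S_i$ is genuine or a
decoy, and each non-empty set in $\cB(S_i)$ is a final segment of its
$Y_j$ under $\pi$. Sets of different types have different vectors, even
under different admissible orders. Within a type, the final segment gives
the least vector. Hence all orders that pass level $i$ have the same set
$T_i$, made of the zero vector and the least vector of each demanded type.
An order that fails level $i$ either has $T_i$ empty, or has some of these
least vectors replaced by larger ones of the same type. In both cases, the
passing set precedes the failing one. As $\pi_0$ passes every level $i<h$,
it beats every admissible order that fails one of them.

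\emph{A solution of the order problem solves the grid.}
Suppose an admissible order $\pi$ beats $\pi_0$. Then $\pi$ passes every
level $i<h$. In particular, $w_1$ is $d$ or $e$.

Suppose $w_1=d$. No $S_i$ is genuine, so $S_1,\ldots,S_{h-1}$ are decoys.
The set $T_h(\pi_0)$ consists of the least vector of every type. If $S_h$
is not a decoy, then $T_h(\pi)$ is empty and $\pi_0$ beats $\pi$. If $S_h$
is a decoy, then $\pi$ and $\pi_0$ agree on $W$, so they differ on some
$Y_j$. Now $T_h(\pi)$ has one vector of every type, and at least one of
them is not least. Again $\pi_0$ beats $\pi$. Both cases are
contradictions.

Hence $w_1=e$, and $S_1,\ldots,S_{h-1}$ are all genuine. Let $a_{r,j}$ be
the sum of the last $2r$ elements of $Y_j$ under $\pi$. Let $S$ be the set
reached at checkpoint $r$. As $\pi$ passes this level, the last $2r$
elements of $Y_j$ form $S(j)$. So $a_{r,j}=\Sigma_j(S)$, and row $r$ is in
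$\mathcal R_r$. Likewise, the last $2b$ elements of $Y_r$ form
$\{y_1,\ldots,y_{2b}\}$. So $a_{b,r}=y_1+\cdots+y_{2b}$, and column $r$ is
in $\mathcal C_r$.

\emph{A solution of the grid solves the order problem.}
For any $a_1,\ldots,a_s\in\Zq$, there are distinct
$x_1,\ldots,x_{2s}\in\Zq$ with $x_1+\cdots+x_{2r}=a_r$ for all $r$.
Indeed, as $q=4s+1$ is odd, there are $2s$ disjoint pairs of distinct
elements with any given sum. When we choose the next pair, at most $2s-2$
elements have been used, so some pair is free. We say that such a sequence
\emph{realizes} $(a_1,\ldots,a_s)$.

Let $(a_{r,j})$ solve the grid. For $j\in[s]$, let
$x^j=(x^j_1,\ldots,x^j_{2s})$ realize column $j$. For $b\in[2s]$, let
$x^{s+b}$ realize $(x^1_b,\ldots,x^s_b)$. We order $W$ as follows. First
comes $e$. Then, for $r=1,\ldots,s$ in turn, come the elements
$x^j_{2r-1}$ and $x^j_{2r}$ of every register $j\in[3s]$. The other
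elements follow, with $d$ last. We order each $Y_j$ so that it ends with
$x^j_{2s},\ldots,x^j_1$. This gives an admissible order $\pi$.

The set $S$ reached at checkpoint $r$ has
$S(j)=\{x^j_1,\ldots,x^j_{2r}\}$ for every register $j$. Thus
$\Sigma_j(S)=a_{r,j}$ for $j\in[s]$, and $y_b=x^r_b$ for $b\in[2s]$.
Conditions 1 to 4 hold, and every non-empty set in $\cB(S)$ is a final
segment. So $\pi$ passes every level $i<h$. The set
$S_h=W\setminus\{d\}$ is genuine, so $T_h(\pi)$ contains the zero vector.
As $T_h(\pi_0)$ does not, $\pi$ beats $\pi_0$.
\myqed

\subsection{From orders to matrices}

In a matrix model, every order of the rows or columns is available. We
must therefore arrange that inadmissible orders lose.

\begin{mylemma}
\label{l:rows}
Given an order problem with $|V|=v$, we can construct in $2^{O(v)}$ time a
0/1 matrix with $v+1$ rows and at most $4^{v+1}$ columns, which violates
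\RowColSym\ iff the order problem has a solution.
\end{mylemma}
\myproof
Call $S\subseteq V$ \emph{good} if it has as many elements of each class
as the first $|S|$ elements of $\pi_0$. An order is admissible iff all its
prefixes are good. Let $\chi(S)$ be 1 if $S$ is good and 0 otherwise. Put
$M=2^v+2$ and, for $D\subseteq V$,
$$\nu(D)=M+\sum_{D\subseteq S\subseteq V}(-1)^{|S\setminus D|}\chi(S).$$
This is positive, and depends only on how many elements of each class lie
in $D$. By M\"obius inversion,
\begin{equation}
\label{e:zeros}
\sum_{S\subseteq D\subseteq V}\nu(D)=M2^{v-|S|}+\chi(S).
\end{equation}
The matrix has a row for each element of $V$, and one more row $z$. For
each $D\subseteq V$, it has $\nu(D)$ columns that are 0 on $D$ and 1 on
$V\setminus D$. If $V\setminus D\in\cH$, exactly one of these has a 0 in
row $z$. All other entries of row $z$ are 1. By (\ref{e:zeros}), there are
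$M2^v+1\leq4^{v+1}$ columns.

We claim that every optimal sequence of at most $v$ rows is a prefix of an
admissible order. Let $Z(S)$ count the columns that are 0 on all rows in
$S$. Suppose inductively that $\gamma$ is optimal, has length $\ell<v$,
and is such a prefix. Let $S$ be its set of rows. By (\ref{e:zeros}), for
$x\in V\setminus S$,
$$Z(S\cup\{x\})=M2^{v-\ell-1}+\chi(S\cup\{x\}),\qquad
Z(S\cup\{z\})\leq2^{v-\ell}<M2^{v-\ell-1}.$$
All these numbers are less than $Z(S)$. The columns that are 0 on $S$ are
sorted first. So, for any further row $x$, the last row of
$\csort(\gamma x)$ begins with exactly $Z(S\cup\{x\})$ zeros followed by a
1. An optimal extension must thus maximize $Z(S\cup\{x\})$. Some $x\in V$
makes $S\cup\{x\}$ good, so an optimal extension uses such an $x$. This
proves the claim.

The lex-leader is therefore the least $\csort(\pi z)$ over admissible
$\pi$. The first $v$ rows of this matrix do not depend on $\pi$, since
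$\nu$ depends only on class counts. Their columns form one run for each
$u\in\{0,1\}^v$, in increasing order. Under the run for $u$, row $z$ reads
$01\ldots1$ if $u\in\cH^\pi$, and $11\ldots1$ otherwise. Hence
$\csort(\pi z)<\csort(\pi_0z)$ iff $\pi$ beats $\pi_0$. We output
$\csort(\pi_0z)$.
\myqed

\begin{mylemma}
\label{l:cols}
Given an order problem with $|V|=v$, we can construct in $2^{O(v)}$ time a
0/1 matrix with $8v+1$ columns and with distinct, sorted rows, which
violates \RowColSym\ iff the order problem has a solution.
\end{mylemma}
\myproof
We first build a matrix $X$ with values 0 to 4, whose columns are the
elements of $V$ in the order $\pi_0$. For each $A\in\cH$, there is a row
that is 4 on $A$ and 3 elsewhere. We add the following families of
\emph{frame} rows, each with a condition on the order of the columns.
\begin{itemize}
\item For each $i\in[h]$, the family of all rows with a 1 in column $c_i$,
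a 0 in exactly $2i-1$ columns, and a 2 elsewhere. Its condition is that
$c_i$ is in position $2i$.
\item For each set $U=W\cup\{c_1,\ldots,c_h\}\cup Y_1\cup\cdots\cup Y_j$
with $0\leq j<s$, the single row that is 0 on $U$ and 2 elsewhere. Its
condition is that $U$ fills the first $|U|$ positions.
\end{itemize}
The rows of $X$ are distinct, and we sort them. An order is admissible iff
it meets all the conditions.

Rows in one family have the same multiset of values, and different
families have different multisets. The least vector with a given multiset
is the non-decreasing one. Under an order $\pi$, a family contains this
vector iff $\pi$ meets its condition. Moreover, all orders that meet the
condition turn the family into the same set of vectors. Now compare an
admissible order with an inadmissible one. Their frame rows differ just in
the families whose condition is violated. In each of these, only the
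admissible order has the least vector. Frame rows are always smaller than
the other rows, so the admissible order gives the smaller matrix. Two
admissible orders have the same frame rows, and the first gives a smaller
matrix iff it beats the second. Thus $X$ violates \RowColSym\ iff the
order problem has a solution.

We now convert $X$ to a 0/1 matrix $X'$. Replace each column by a group of
four columns, writing the value $a$ as $0^{4-a}1^a$. Add $4v+1$ padding
columns on the left, filled with ones. At the top add $v$ \emph{marker}
rows in sorted order, each of which is 1 on one group and 0 everywhere
else. The rows of $X'$ are distinct and sorted.

Any row other than a marker has more than $4v$ ones. Under any order of
the columns, it is therefore larger than every vector whose ones lie in
the last $4v$ positions. The markers have disjoint sets of four ones. By
induction on $i\leq v$, row $i$ of the lex-leader of $X'$ is a marker,
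with its ones in the four positions just before the last $4(i-1)$. So the
lex-leader has the padding first and keeps each group together. Restoring
the original order within each group leaves the markers unchanged and
makes no row larger. We need thus only permute whole groups and the rows
below the markers. As the encoding of values preserves their order, $X'$
is its own lex-leader iff $X$ is.
\myqed

\noindent{\bf Proof of Theorem~\ref{t:lower}:\ \ }
Take a graph with $N$ vertices and degree at most 4. Apply
Lemmas~\ref{l:grid} and~\ref{l:order}, and then Lemma~\ref{l:rows}
or~\ref{l:cols}. In $2^{O(N/\log N)}$ time, we obtain a 0/1 matrix that
violates \RowColSym\ iff the graph is 3-colourable. Let $p$ be its number
of rows in the first case, and its number of columns in the second. There
is an absolute constant $b$ with $p\leq bN/\log_2N$, so
$p!\leq2^{bN}$ for large $N$. The other dimension is at most
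$4^p=2^{o(N)}$. Let $\varepsilon$ be the constant that ETH gives for
3-colouring, and put $\delta=\varepsilon/(2b)$. Either of the algorithms
in the theorem would decide 3-colourability in $2^{\varepsilon N/2+o(N)}$
time, a contradiction.
\myqed

\section{Special cases}

We look at two special cases. The factorial disappears in the first, and
under ETH it persists in the second.

\subsection{Nearly square matrices}

The matrices built above are very far from square. When the two dimensions
are comparable, Luks's technique of dynamic programming over subsets and
cosets \cite{luks} can be adapted to give the lex-leader in single
exponential time. For an $n$ by $n$ matrix, the time is $4^nn^{O(1)}$. We
use the following standard facts about permutation groups given by
generators \cite{seress}. In polynomial time, we can compute the
stabilizer of a point together with its coset representatives, and we can
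add a generator whilst keeping the generating set polynomial in the number
of points.

\begin{mytheorem}
\label{t:square}
The lex-leader of an $n$ by $m$ matrix can be computed in
$2^{n+m}(n+m)^{O(1)}$ time and space.
\end{mytheorem}
\myproof
Let $G$ be the group of pairs $\lambda=(\rho,\kappa)$ of a row and a
column permutation, acting by $(X^\lambda)_{i,j}=X_{\rho(i),\kappa(j)}$.
Let $L$ be the lex-leader. We go through stages $(i,j)$, for $i\in[n]$ and
$0\leq j\leq m$, in lexicographic order. At stage $(i,j)$, let $D$ consist
of the cells in the first $i-1$ rows and the first $j$ cells of row $i$.
Let $\Lambda$ be the set of $\lambda$ for which $X^\lambda$ agrees with
$L$ on $D$. Let $H$ be the subgroup of $G$ that fixes row $i$ and
preserves both the set of the first $i-1$ rows and the set of the first
$j$ columns. It preserves $D$. Let $K$ be the subgroup of $H$ that leaves
the entries of $L$ on $D$ unchanged.

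If $\lambda\in\Lambda$, then $\lambda H\cap\Lambda=\lambda K$. The coset
$\lambda H$ is identified by the triple
$(\rho([i-1]),\rho(i),\kappa([j]))$. Hence $\Lambda$ is a union of at most
$n2^{n+m}$ left cosets of $K$. We store generators for $K$ and one element
of each of these cosets. At stage $(1,0)$, we have $\Lambda=G$ and $K=H$.

Let $\Lambda'$, $H'$ and $K'$ belong to the next stage. Let $J$ be the
stabilizer in $K$ of column $j+1$ if $j<m$, and of row $i+1$ if $j=m$.
Then $J\leq H'$. Split each stored coset into at most $\max(n,m)$ left
cosets of $J$. If $j<m$, the entry $(X^\lambda)_{i,j+1}$ is constant on
each of these, and we keep those on which it is least. This least value is
$L_{i,j+1}$. If $j=m$, we keep them all. The union of the kept cosets is
$\Lambda'$.

Group the kept cosets by the coset of $H'$ that contains them, and store
one element from each group. If $\lambda_1J,\ldots,\lambda_rJ$ is any one
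group, its union is $\lambda_1K'$. So $K'$ is generated by $J$ and the
elements $\lambda_1^{-1}\lambda_2,\ldots,\lambda_1^{-1}\lambda_r$, which
we add one at a time. Each of the $n(m+1)$ stages takes polynomial time
per stored coset.
\myqed

\subsection{Truth tables}

In logic synthesis, Boolean functions are often classified by the least
truth table among their symmetric versions (see, for instance,
\cite{soeken}). Our results apply when the symmetries are the permutations
of the variables.

\begin{mycor}
Given the truth table of a Boolean function of $m$ variables, of length
$T=2^m$, we can find its lexicographically least image under permutations
of the variables in $2^{O(m)}\sqrt{m!}$ time. Under ETH, no deterministic
algorithm decides in $T^{o(\log\log T)}$ time whether a truth table is its
own least image.
\end{mycor}
\myproof
Form the matrix whose rows are the inputs on which the function is 0, in
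sorted order. One truth table is smaller than another iff its set of such
inputs precedes that of the other. The least truth table thus corresponds
to the lex-leader of this matrix, and Theorem~\ref{t:upper} gives the
upper bound. Every 0/1 matrix with distinct, sorted rows arises in this
way, including those of Lemma~\ref{l:cols}. Since
$T^{o(\log\log T)}=(m!)^{o(1)}$, the proof of Theorem~\ref{t:lower} gives
the lower bound.
\myqed

By contrast, whether two truth tables differ only by a permutation of the
variables can be decided in time polynomial in $T$ \cite{luks}.

\section{Other related work}

\v{Z}ivkovi\'c computed lex-leaders of small 0/1 matrices by branch and
bound, and also noted that it is enough to permute one dimension and sort
the other \cite{zivkovic}. Yip and Van Hentenryck extended the check of
\cite{knw} to partial assignments, other variable orders and value
symmetry \cite{yip}. Huang and Lee bounded the symmetry that \DLex\ can
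leave in one class by $\min(n!,m!)$ \cite{huang}. Anders, Brenner and
Rattan showed that generating any complete symmetry breaking predicate for
row and column symmetry in polynomial time would put graph isomorphism in
co-NP \cite{abr}.

Representing tied labellings by a coset goes back at least to Babai and
Luks \cite{bl}. Luks tested isomorphism of hypergraphs on $n$ vertices in
$2^{O(n)}$ time \cite{luks}. Schweitzer and Wiebking obtained canonical
forms for hypergraphs and more general objects in $2^{O(n)}$ time, up to a
factor polynomial in the size of the object \cite{sw}. Their
representative is not required to be the lex-leader, and
Theorem~\ref{t:lower} shows that under ETH this freedom is essential.

Linton's algorithm for the smallest image of a set advances a list of
candidates together whilst descending a chain of subgroups \cite{linton}.
Jefferson {\it et al.} developed this approach further \cite{jefferson}.
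Lemma~\ref{l:share} has the same outline, and gains its speed from the
table that all candidates share. Splitting a permutation in two to get a
square root saving has been used for isomorphism and related search
problems by Rosenbaum \cite{rosenbaum} and by Bach and Sandlund
\cite{bach}. Those methods look for a collision between images of two
given objects, whereas our target is not known in advance. Lower bounds of
the form $2^{\Omega(n\log n)}$ under ETH were developed for other problems
by Lokshtanov, Marx and Saurabh \cite{lms} and by Cygan {\it et al.}
\cite{cygan}.

\section{Conclusions}

We have reduced the factor $n!$ in the cost of checking \RowColSym\ to
$(n!)^{1/2+o(1)}$, where $n$ is either the number of rows or the number of
columns. Under ETH, any algorithm polynomial in the other dimension needs
a factor $(n!)^{\delta}$ for some fixed $\delta>0$. For square matrices,
single exponential time is enough. Three questions remain open. The first
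is the best exponent between $\delta$ and $1/2$. The second is whether
single exponential time is possible whenever the two dimensions are
polynomially related. The third is whether our time bounds can be met in
polynomial space, which is all that the method of \cite{knw} needs.

\end{document}
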